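# Partial Information Terms as Rates of Non-Signaling Assisted Secret Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A partial information decomposition splits the information that $n$ random variables carry about a target into terms indexed by access structures. Rauh suggested that each term should express how much the system resembles a perfect secret sharing scheme, and he asked for a precise interpretation of negative terms. This article makes both ideas exact for finite random variables, in the limit of many copies, when non-signaling correlations and side messages of vanishing rate are free. The main tool is a single-letter criterion for converting one system into another. It implies that, for every $n$, the net yields of secret sharing schemes obtainable from a system have a greatest element in the order of convertibility. Its entries are the partial information terms derived from union information, and a negative term is a rate at which a scheme is consumed. The systems for which this conversion is reversible are characterized. They include all systems with $n=2$, which singles out the decomposition of Bertschinger, Rauh, Olbrich, Jost and Ay, and all systems in which the target determines the other variables. For $n\ge3$, no finite list of model systems represents every system reversibly.

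**Keywords:** information decomposition, secret sharing, non-signaling correlations, broadcast channels, reversibility

## 1. Introduction

Williams and Beer [1] proposed to write the mutual information $I(S;X_1,\dots,X_n)$ as a sum of *partial information terms* that record which groups of variables know which parts of the target $S$. Rauh [2] observed that these terms correspond to the access structures of secret sharing, so that perfect secret sharing schemes can serve as model systems. Informally, each term should measure how much of the corresponding scheme a system contains. He then proved that, under the axioms of Williams and Beer, the natural values for combinations of schemes force some terms to be negative. Further obstructions appear in [3, 4].

This leaves three questions. In what sense does an arbitrary system consist of secret sharing schemes? What could a negative amount of a scheme be? And would finitely many additional terms, such as the higher order redundancies suggested in [2], complete the picture?

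This article treats these as coding questions. A dealer uses many copies of one system in order to produce as many copies of another. The dealer and the participants may share any *non-signaling* correlation, that is, any device that cannot transmit information by itself. Side messages of arbitrarily small rate are also allowed. All results refer to this model and to finite random variables.

Theorem 1 characterizes, for every $n$ and in terms of single copies, when one system can be converted into another. Theorem 2 applies this to the production of secret sharing schemes, allowing other schemes to be consumed in the process. One might expect a trade-off with many optimal solutions. Instead, one vector of net rates dominates all others in the order of convertibility, and this vector is a partial information decomposition. Its negative entries are the rates at which schemes are consumed.

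Theorem 3 determines when the original system can be recovered from these schemes. For $n=2$ it always can. Thus every bivariate system is equivalent to a common secret, two private secrets and a two-out-of-two shared secret, whose entropies are the four terms of Bertschinger et al. [5]. Reversibility also holds, for every $n$, when the target determines the other variables. By Theorem 4, however, no finite list of model systems gives a reversible description of all systems with $n\ge3$.

The closest earlier work concerns broadcast channels. Tian and Shamai [6] connected the synergy of [5] with Sato's bound [7]. Yao and Jafar [8] proved that Sato's region is the non-signaling assisted capacity region for private messages, and they noted that this makes the bivariate synergy an exact cooperative gain. Their idea of a device that authenticates the receivers' inputs is used below. Theorem 1 extends their setting from private messages to arbitrary output systems, although their result needs no side messages. Conversion for a single receiver is treated in [9, 10, 11], and simulation of broadcast channels from noiseless links and common randomness in [12]. The union information that appears here is not a new quantity [5, 13, 14], nor is the idea of basing a decomposition on it [15]. What is new are the coding theorems.

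The questions are modelled on entanglement theory, where negative rates [16] and reversible generating sets [17] are familiar. Recent analogues of Theorem 4 in that field are [18, 19].

Section 2 defines combinations of schemes and conversions. Section 3 proves the conversion criterion. Section 4 derives the decomposition and discusses reversibility, Section 5 contains the impossibility result, and Section 6 returns to the three questions. A sampling lemma is proved in the appendix.

## 2. Perfect secret sharing schemes and conversions

Logarithms have base 2, $\|\cdot\|$ denotes total variation distance, and $[n]=\{1,\dots,n\}$. A *system* $P$ is a joint distribution of a target $S$ and shares $X=(X_1,\dots,X_n)$, where participant $i$ holds $X_i$. The distribution $p$ of $S$ is assumed to have full support. For $B\subseteq[n]$, the marginal distribution of $(S,X_B)$ is $P_B$. The product $P\times P'$ consists of independent copies of $P$ and $P'$, with target $(S,S')$ and shares $(X_i,X_i')$.

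**Definition 1** (cf. [2]). An *access structure* $\mathcal A$ is a nonempty family of nonempty subsets of $[n]$ that contains all supersets of its members. A system is a *combination of perfect secret sharing schemes* if its target is a tuple $(S_{\mathcal A})_{\mathcal A}$ of possibly constant secrets such that:

- if $A\in\mathcal A$, then $S_{\mathcal A}$ is a function of $X_A$;
- if $A\notin\mathcal A$, then $S_{\mathcal A}$ is independent of the tuple formed by $X_A$ and all other secrets.

The *profile* of the combination is the vector with entries $H(S_{\mathcal A})$.

Taking $A=\emptyset$ shows that the secrets are independent.

**Example 1** (see [20, 21]). Given $h\ge0$, choose independent secrets $S_{\mathcal A}$ of entropy $h_{\mathcal A}$ in finite cyclic groups. Independently for each $\mathcal A$ and each minimal set $A\in\mathcal A$, split $S_{\mathcal A}$ uniformly at random into $|A|$ summands, and give one summand to each member of $A$. A group that does not contain $A$ sees only independent uniform summands of this splitting. Hence the result is a combination with profile $h$. It is called the *standard combination* $\mathrm{St}(h)$. The choice of the secrets' distributions will not matter.

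**Definition 2.** A *box* is a conditional distribution of one output per party given one input per party, with the following non-signaling property: summing over the output of any party gives an expression that does not depend on the input of that party.

It follows that the outputs of any group of parties have a distribution that depends only on the inputs of this group. Shared randomness and shared entanglement yield boxes.

**Definition 3.** A *protocol* from $P$ to $P'$ with length $N$ and message size $M$ is a box $\Theta$ for a dealer and the $n$ participants, used as follows.

1. The dealer inputs $\mathbf s'\sim p'^N$ and receives a sequence $\mathbf s$ and messages $k=(k_1,\dots,k_n)\in[M]^n$. The sequence $\mathbf s$ is required to have distribution $p^N$.
2. The letters of $\mathbf s$ pass independently through the channel $P(x|s)$. Participant $i$ obtains $\mathbf x_i$ and is told $k_i$.
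3. Participant $i$ inputs $(\mathbf x_i,l_i)$ with $l_i=k_i$ and receives $\mathbf x_i'$.

The joint distribution of a run is
$$p'^N(\mathbf s')\,\Theta(\mathbf s,k,\mathbf x'\mid \mathbf s',\mathbf x,k)\,P^N(\mathbf x|\mathbf s).$$

**Definition 4.** Write $P\to P'$ if, for every $\varepsilon>0$, there is a protocol with $\log M\le\varepsilon N$ whose result $(\mathbf s',\mathbf x')$ can be coupled with a sample from $P'^N$ so that the expected fraction of differing positions is at most $\varepsilon$.

Write $P\Rightarrow P'$ if, for every $\varepsilon>0$, there is a protocol with $\log M\le\varepsilon N$ whose joint distribution is within total variation $\varepsilon$ of one in which $(\mathbf s',\mathbf x')\sim P'^N$ is independent of $(\mathbf s,\mathbf x,k)$.

Two systems are *equivalent* if $P\to P'$ and $P'\to P$.

Clearly $P\Rightarrow P'$ implies $P\to P'$. The stronger notion is the one needed for secret sharing: whole blocks of secrets are reconstructed correctly, and participants gain essentially nothing from remembering their old shares. All converses below hold for the weaker notion.

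## 3. A criterion for convertibility

A protocol can also be run over a channel for which it was not designed. The criterion says that its behavior on these other channels is the only obstruction.

Let $\mathcal C(P)$ be the set of all systems with the same alphabets and the same target distribution as $P$.

**Definition 5.** A map $\Phi:\mathcal C(P)\to\mathcal C(P')$ is *local* if, for every $B\subseteq[n]$, the marginal $\Phi(Q)_B$ depends only on $Q_B$. It is *$\varepsilon$-contracting* if
$$I_{\Phi(Q)}(S';X'_B)\le I_Q(S;X_B)+\varepsilon\qquad\text{for all }Q\in\mathcal C(P),\ B\subseteq[n].$$

**Theorem 1.** *Let $P$ and $P'$ be systems with $n$ participants.*

*(a) $P\to P'$ if and only if, for every $\varepsilon>0$, there is a continuous, local, $\varepsilon$-contracting map $\Phi$ with $\|\Phi(P)-P'\|\le\varepsilon$.*

*(b) If $P\to P'$, then there is a local, $0$-contracting map $\Phi$, not necessarily continuous, with $\Phi(P)=P'$. If $P$ has full support, then the existence of such a map implies $P\Rightarrow P'$.*

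The maps need not be linear. The proof uses four lemmas. The first adapts the usual converse argument for non-signaling codes [22].

**Lemma 1.** *If $P\to P'$, then maps as in Theorem 1(a) exist.*

*Proof.* Take a protocol as in Definition 4. For $Q\in\mathcal C(P)$, run it over the channel $Q(x|s)$, and let $\Phi(Q)$ be the distribution of $(\mathbf s',\mathbf x')$ at a uniformly random position. Then $\Phi$ is polynomial, and $\|\Phi(P)-P'\|\le\varepsilon$. The marginal $\Theta_B$ of the box on the dealer and $B$ does not involve the inputs of the other participants. Hence $\Phi$ is local.

Consider the two probability distributions
$$\begin{aligned}
\mu&=p'^N(\mathbf s')\,\Theta_B(\mathbf s,k,\mathbf x'_B\mid\mathbf s',\mathbf x_B,l_B)\;Q^N(\mathbf x_B|\mathbf s)\,\mathbb 1[l_B=k_B],\\
\nu&=p'^N(\mathbf s')\,\Theta_B(\mathbf s,k,\mathbf x'_B\mid\mathbf s',\mathbf x_B,l_B)\;Q^N(\mathbf x_B)\,M^{-|B|}.
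\end{aligned}$$
The first describes the run, so $(\mathbf s,\mathbf x_B)\sim Q_B^N$ under $\mu$. Under $\nu$, the sequences $\mathbf s'$ and $\mathbf x'_B$ are independent, because the dealer cannot signal. By the data processing inequality,
$$I_\mu(\mathbf s';\mathbf x'_B)\le D(\mu\|\nu)=N\,I_Q(S;X_B)+|B|\log M.$$
The letters of $\mathbf s'$ are independent, and mutual information is convex in the channel. Therefore the left side is at least $N\,I_{\Phi(Q)}(S';X'_B)$. So $\Phi$ is $n\varepsilon$-contracting, and $\varepsilon$ was arbitrary. ∎

The next lemma constructs boxes. The messages act as passwords. Participants with correct passwords receive the desired outputs. The outputs of the others are chosen so that all signaling cancels exactly.

**Lemma 2.** *Let $\pi$ be a distribution of a variable $\omega$. Let $W(y|\omega,a,x)$ be a conditional distribution of $y=(y_1,\dots,y_n)$ whose marginal $W_B$ on $y_B$ depends on $x=(x_1,\dots,x_n)$ only through $x_B$, for every $B$. Put $\overline W_B=\sum_\omega\pi(\omega)W_B$. Suppose that a distribution $R$ of $y$ and numbers $K,L\ge1$ satisfy, pointwise,*
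$$\overline W_B\le K R_B,\qquad R_A\,R_{B\setminus A}\le L R_B\qquad\text{for all }A\subseteq B\subseteq[n].$$
*If $M\ge2^nKL$ is an integer, then there is a box with the following behavior. The dealer inputs $a$ and receives $\omega\sim\pi$ and an independent uniform $k\in[M]^n$. Participant $i$ inputs $(x_i,l_i)$ and receives $y_i$. If $l=k$, then $y\sim W(\cdot|\omega,a,x)$.*

*Proof.* Let $\theta=1/M$. Define functions $g_B$ of $(y_B,a,x_B)$ recursively by $g_\emptyset=1$ and
$$R_B=\sum_{A\subseteq B}\theta^{|A|}\,\overline W_A\;g_{B\setminus A}.\tag{1}$$
The term $A=\emptyset$ is $g_B$.

First, $0\le g_B\le R_B$. Indeed, by induction each of the fewer than $2^n$ terms with $A\ne\emptyset$ lies between $0$ and $\theta K R_AR_{B\setminus A}\le2^{-n}R_B$.

Second, for $i\in B$ and $C=B\setminus\{i\}$,
$$\sum_{y_i}g_B=(1-\theta)\,g_C.\tag{2}$$
To see this, sum (1) over $y_i$ and pair each $A\subseteq C$ with $A\cup\{i\}$:
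$$R_C=\sum_{A\subseteq C}\theta^{|A|}\,\overline W_A\Big(\sum_{y_i}g_{B\setminus A}+\theta\,g_{C\setminus A}\Big).$$
By induction, the bracket equals $g_{C\setminus A}$ for $A\neq\emptyset$. Comparison with (1) for $C$ shows that the same holds for $A=\emptyset$, which is (2).

Consequently, the functions $G_B=(1-\theta)^{-|B|}g_B$ are probability distributions of $y_B$, and they are compatible with marginalization. Define
$$\Theta(\omega,k,y\mid a,x,l)=\pi(\omega)\,M^{-n}\,W_A\,G_{[n]\setminus A},\qquad A=\{i:l_i=k_i\}.$$
Summing over $y_i$ removes $i$ from the factor in which it occurs, and the result does not depend on $(x_i,l_i)$. Summing over $(\omega,k)$ gives
$$\sum_A\theta^{|A|}(1-\theta)^{n-|A|}\,\overline W_A\,G_{[n]\setminus A}=R$$
by (1), which does not depend on $a$. Thus $\Theta$ is a box, and it has the required behavior. ∎

The rest of the section uses the standard estimates of the method of types [23, Chapter 2]. Let $\mathcal X'$ be the alphabet of $X'$, and let $L=(N+1)^{|\mathcal X'|}$. Define $R$ on $\mathcal X'^N$ by choosing a type uniformly at random and then a uniform sequence of this type. Each marginal $R_B$ is invariant under permutations of the positions and gives mass at least $1/L$ to every type class. Hence
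$$\rho\le L R_B\quad\text{for every permutation invariant distribution }\rho\text{ of }\mathbf x'_B.\tag{3}$$
In particular, $R_AR_{B\setminus A}\le LR_B$.

Call a target sequence *typical* if its type is within $N^{-1/4}$ of the target distribution. In order to apply Lemma 2, atypical outputs must be removed without destroying equalities between marginals. This is done by the following lemma, proved in the appendix.

**Lemma 3.** *Let $\mathcal V\subseteq\mathcal C(P')$ be finite. Along an infinite sequence of lengths $N$, there are distributions $\widetilde V(\cdot|\mathbf s')$ of $\mathbf x'$, for $V\in\mathcal V$ and typical $\mathbf s'$, such that for all $B$ and uniformly in $\mathbf s'$:*

1. *$\widetilde V_B(\cdot|\mathbf s')$ depends on $V$ only through $V_B$;*
2. *$\|\widetilde V(\cdot|\mathbf s')-V^N(\cdot|\mathbf s')\|\to0$;*
3. *$\widetilde V_B(\cdot|\mathbf s')\le2^{N I_V(S';X'_B)+o(N)}R_B$.*

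**Lemma 4.** *Suppose that for every $\varepsilon>0$ there is a local, $\varepsilon$-contracting map $\Phi$ that has finite range, is constant near $P$, and satisfies $\|\Phi(P)-P'\|\le\varepsilon$. Then $P\to P'$. If $\Phi(P)=P'$ for every $\varepsilon$, then $P\Rightarrow P'$.*

*Proof.* Fix $\varepsilon$, apply Lemma 3 to the range of $\Phi$, and let $N$ be large. For typical $\mathbf s$ and arbitrary $\mathbf x$, let $T$ be their joint type, and define $\widehat Q\in\mathcal C(P)$ by $\widehat Q(s,x)=p(s)T(x|s)$. Put
$$W(\cdot\mid\mathbf s,\mathbf s',\mathbf x)=\begin{cases}\widetilde V(\cdot|\mathbf s')\text{ with }V=\Phi(\widehat Q),&\text{if $\mathbf s$ and $\mathbf s'$ are typical,}\\ R,&\text{otherwise.}\end{cases}$$
By locality and Lemma 3(1), the marginal $W_B$ depends on $\mathbf x$ only through $\mathbf x_B$.

Fix $\mathbf x_B$ and a typical $\mathbf s'$, and average $W_B$ over $\mathbf s\sim p^N$. Group the typical $\mathbf s$ according to the joint type $T_B$ of $(\mathbf s,\mathbf x_B)$. A group has at most $2^{NH_T(S|X_B)}$ elements, each of probability at most $2^{-NH_T(S)}$. Its probability is therefore at most
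$$2^{-NI_T(S;X_B)}=2^{-NI_{\widehat Q}(S;X_B)+o(N)},$$
where the error term is uniform, by uniform continuity of mutual information. Within the group, Lemma 3(3) and the contraction property give
$$W_B\le2^{NI_{\widehat Q}(S;X_B)+\varepsilon N+o(N)}R_B.$$
There are polynomially many groups, and the atypical $\mathbf s$ contribute at most $R_B$. Hence $\overline W_B\le2^{\varepsilon N+o(N)}R_B$. The same bound is trivial for atypical $\mathbf s'$.

Lemma 2, with $\omega=\mathbf s$, $\pi=p^N$ and $a=\mathbf s'$, now gives a protocol with $\log M\le2\varepsilon N$. In a run, $\mathbf s'$ is independent of $(\mathbf s,\mathbf x,k)$. With probability tending to one, both target sequences are typical and $\Phi(\widehat Q)=\Phi(P)$. By Lemma 3(2), up to total variation $o(1)$, the result is a sample from $\Phi(P)^N$ that is independent of $(\mathbf s,\mathbf x,k)$. This proves the second claim. Coupling $\Phi(P)$ with $P'$ at each position proves the first. ∎

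*Proof of Theorem 1.* Necessity in (a) is Lemma 1. For necessity in (b), let $\varepsilon\to0$ and take a cluster point of these maps in the compact product space $\mathcal C(P')^{\mathcal C(P)}$. Locality and the inequalities pass to the limit.

For sufficiency, the given map has to be discretized in a local way. Distinguish a letter $0$ in the alphabet of each $X_i$. Consider real arrays $F(s,x)$ with $\sum_xF(s,x)=0$ for all $s$. The marginal values $F_A(s,x_A)$, where $A\neq\emptyset$ and $x_A$ has no entry $0$, are linear coordinates on this space. By inclusion–exclusion, the coordinates with $A\subseteq B$ determine $F_B$, and conversely. Let $\lfloor F\rceil$ be obtained by rounding all coordinates to the nearest multiple of $\delta>0$.

Choose $Z\in\mathcal C(P)$ with full support and a small $\eta>0$, and put
$$\Psi(Q)=(1-\eta)P+\eta Z+\big\lfloor(1-\eta)(Q-P)\big\rceil .$$
Then $\Psi(Q)=(1-\eta)Q+\eta Z+O(\delta)$. So, if $\delta$ is small enough given $\eta$, then $\Psi$ maps $\mathcal C(P)$ into itself. It is local, has finite range, and equals $(1-\eta)P+\eta Z$ near $P$. For small $\eta$ and $\delta$ it is also $\varepsilon$-contracting, by uniform continuity.

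In case (a), continuity of $\Phi$ gives $\|\Phi(\Psi(P))-P'\|\le2\varepsilon$ for small $\eta$, so Lemma 4 applies to $\Phi\circ\Psi$ with $2\varepsilon$. In case (b), take $Z=P$. Then $\Phi(\Psi(P))=P'$, and Lemma 4 gives $P\Rightarrow P'$. ∎

## 4. Information decompositions as rates of secret sharing

A *complex* $\Delta$ is a nonempty family of subsets of $[n]$ that contains all subsets of its members. Its restriction to $B$ is $\Delta|B=\{A\in\Delta:A\subseteq B\}$. Let
$$\mathcal C(P,\Delta)=\{Q\in\mathcal C(P):Q_A=P_A\text{ for all }A\in\Delta\}.$$
The *union information* of $\Delta$ is
$$U_P(\Delta)=\min_{Q\in\mathcal C(P,\Delta)}I_Q(S;X).$$
Overlapping groups in $\Delta$ use the same copy of a common variable, unlike in [24]. If $\Delta=\Delta|B$, then $X$ may be replaced by $X_B$ in this minimum, since the other shares can be made constant.

**Lemma 5.** *For any complex $\Delta$ and weights $\lambda_B\ge0$, the function*
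$$\varphi(P)=\min_{Q\in\mathcal C(P,\Delta)}\sum_B\lambda_BI_Q(S;X_B)$$
*satisfies $\varphi(P\times P')=\varphi(P)+\varphi(P')$. If $P\to P'$, then $\varphi(P)\ge\varphi(P')$.*

*Proof.* Products of minimizers show that $\varphi$ is subadditive. Conversely, each $Q\in\mathcal C(P\times P',\Delta)$ has marginals in $\mathcal C(P,\Delta)$ and $\mathcal C(P',\Delta)$. Since $S$ and $S'$ are independent,
$$I_Q(SS';X_BX'_B)\ge I_Q(S;X_B)+I_Q(S';X'_B),\tag{4}$$
which proves superadditivity. If $P\to P'$, the map of Theorem 1(b) sends $\mathcal C(P,\Delta)$ into $\mathcal C(P',\Delta)$ by locality, and it increases none of the mutual informations. ∎

For a real vector $h$ indexed by access structures, write
$$h[\Delta]=\sum_{\mathcal A:\ \mathcal A\cap\Delta\ne\emptyset}h_{\mathcal A}.$$
For a profile, this is the entropy of the secrets known to at least one group in $\Delta$.

**Definition 6.** The vector $I_\partial$ of *partial information terms* of $P$ is the solution of $I_\partial[\Delta]=U_P(\Delta)$ for all complexes $\Delta$.

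The complexes other than $2^{[n]}$ are exactly the complements of the access structures $\mathcal B$. Since $U_P(\{\emptyset\})=0$, the equations are equivalent to
$$\sum_{\mathcal A\subseteq\mathcal B}I_\partial(\mathcal A)=I_P(S;X)-U_P(2^{[n]}\setminus\mathcal B)\qquad\text{for all }\mathcal B.$$
By Möbius inversion, there is exactly one solution. Taking $\Delta=2^A$ gives
$$I_P(S;X_A)=\sum_{\mathcal A\ni A}I_\partial(\mathcal A),$$
so $I_\partial$ is a possibly signed decomposition on the lattice of Williams and Beer. The next lemma shows that it has the combined secret sharing property of [2].

**Lemma 6.** *If $P$ is a combination of perfect secret sharing schemes with profile $h$, then $I_\partial=h$.*

*Proof.* Fix $\Delta$, and let $S_\Delta$ consist of the secrets $S_{\mathcal A}$ with $\mathcal A\cap\Delta\ne\emptyset$. Under every $Q\in\mathcal C(P,\Delta)$, the variable $S_\Delta$ is a function of $X$. Hence $U_P(\Delta)\ge H(S_\Delta)=h[\Delta]$.

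For $A\in\Delta$, Definition 1 shows that $P(x_A|s)$ does not change when any one of the remaining secrets is changed. So it depends only on $s_\Delta$. Thus $Q(s,x)=p(s)P(x|s_\Delta)$ belongs to $\mathcal C(P,\Delta)$, and $I_Q(S;X)\le H(S_\Delta)$. ∎

Whether the minimizers for different complexes fit together turns out to be decisive.

**Definition 7.** A *consistent family* for $P$ assigns to each complex a system $P^\Delta\in\mathcal C(P)$, such that $P^{2^{[n]}}=P$ and such that $P^\Delta_B$ depends only on $\Delta|B$, for every $B$. This implies $P^\Delta\in\mathcal C(P,\Delta)$. The system $P$ is *coherent* if it has a consistent family with $I_{P^\Delta}(S;X)=U_P(\Delta)$ for all $\Delta$.

**Lemma 7.** *The following systems are coherent: standard combinations, systems with $n=2$, systems in which $X$ is a function of $S$, and products of coherent systems.*

*Proof.* For $\mathrm{St}(h)$, replace the summands of each splitting that belongs to a set $A\notin\Delta$ by independent uniform variables. The marginal on $B$ is affected only by the replacements with $A\subseteq B$, so the family is consistent. The remaining mutual information is $h[\Delta]$, which is optimal by Lemma 6.

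If $X$ is a function of $S$, replace $X_i$ by a fixed constant whenever $\{i\}\notin\Delta$. This family is consistent. It is optimal, because under every $Q\in\mathcal C(P,\Delta)$ the retained shares are the same functions of $S$.

For $n=2$, use the same rule, except for $\Delta=\{\emptyset,\{1\},\{2\}\}$. For this complex, take any minimizer. Its marginals on $\{1\}$ and $\{2\}$ are those of $P$, so the family is consistent.

For a product, multiply the two families and use Lemma 5. ∎

**Proposition 1.** *If $P'$ has a consistent family with $I_{P'^\Delta}(S';X')\le U_P(\Delta)$ for all $\Delta$, then $P\Rightarrow P'$. Conversely, if $P$ is coherent and $P\to P'$, then such a family exists.*

*In particular, if $P'$ is coherent, then $P\to P'$ and $P\Rightarrow P'$ are both equivalent to the inequalities $U_{P'}(\Delta)\le U_P(\Delta)$ for all $\Delta$.*

*Proof.* For $\tau>0$ and $Q\in\mathcal C(P)$, the family $\Delta(Q)=\{A:\|Q_A-P_A\|\le\tau\}$ is a complex. Put $\Phi(Q)=P'^{\Delta(Q)}$. This map has finite range and equals $P'$ near $P$. It is local, because $\Gamma=\Delta(Q)|B$ depends only on $Q_B$. By consistency,
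$$I_{\Phi(Q)}(S';X'_B)=I_{P'^{\Gamma}}(S';X'_B)\le U_P(\Gamma).$$
For fixed $B$ and $\Gamma$, the compact sets $\{Q:\|Q_A-P_A\|\le\tau\text{ for all }A\in\Gamma\}$ decrease to $\mathcal C(P,\Gamma)$ as $\tau\to0$. So the minimum of $I_Q(S;X_B)$ over these sets tends to $U_P(\Gamma)$. There are finitely many pairs $(B,\Gamma)$. Thus $\Phi$ is $\varepsilon$-contracting for small $\tau$, and Lemma 4 gives $P\Rightarrow P'$.

For the converse, apply the map of Theorem 1(b) to an optimal consistent family for $P$. The last statement follows from the first one and Lemma 5. ∎

**Theorem 2.** *Let $P$ be any system with $n$ participants and with partial information terms $I_\partial$. Let $C$ be any combination of perfect secret sharing schemes, with profile $b$, and let $r\ge0$. The following are equivalent:*

1. *$P\times C\to C'$ for some combination $C'$ with profile $r$;*
2. *$P\times C\Rightarrow\mathrm{St}(r)$;*
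3. *$(r-b)[\Delta]\le I_\partial[\Delta]$ for all complexes $\Delta$.*

*Proof.* By Lemmas 5 and 6, $U_{P\times C}(\Delta)=I_\partial[\Delta]+b[\Delta]$ and $U_{C'}(\Delta)=r[\Delta]$. Hence (1) implies (3), by Lemma 5. As $\mathrm{St}(r)$ is coherent, (3) implies (2), by Proposition 1. Finally, (2) implies (1). ∎

Write $h\sqsubseteq h'$ if $h[\Delta]\le h'[\Delta]$ for all $\Delta$. This is a partial order, since the numbers $h[\Delta]$ determine $h$. For profiles, Theorem 2 with a trivial $P$ shows that it is the order of convertibility between standard combinations.

Call $r-b$ the *net yield* of a conversion. The theorem says that the achievable net yields are exactly the vectors $h\sqsubseteq I_\partial$. Thus **$I_\partial$ is the greatest achievable net yield**. To attain it, each scheme with $I_\partial(\mathcal A)<0$ has to be supplied at rate at least $-I_\partial(\mathcal A)$, and these rates suffice.

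**Remark 1.** In Theorem 2(2), secrecy can be made exact, even against participants who enter false inputs. In the proof of Lemma 4, replace each atypical string $\mathbf s'_{\mathcal A}$ separately by a fixed typical one, drop the test on $\mathbf s'$, and use $V^N$ in place of $\widetilde V$. For $V=\mathrm{St}(r)^\Delta$, the ratio $V(x'_B|s')/V(x'_B)$ is either zero or the reciprocal probability of the secrets that $B$ can reconstruct under $V$. Together with (3), this gives the bound in Lemma 3(3).

Now $W_B$ depends on $\mathbf s'$ only through the secrets for which $B$ is authorized. By (1), the same holds for $g_B$, and hence for the marginal of the box on the dealer and $B$. So everything that $B$ sees is independent of the other secrets.

**Theorem 3.** *For a system $P$, there exist $b,r\ge0$ such that $P\times\mathrm{St}(b)$ is equivalent to $\mathrm{St}(r)$ if and only if $P$ is coherent. In this case, the equivalence holds exactly when $r-b=I_\partial$, and then both conversions hold in the strong sense $\Rightarrow$.*

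*Proof.* Suppose that the two systems are equivalent. Lemmas 5 and 6 give $U_P(\Delta)+b[\Delta]=r[\Delta]$, so $r-b=I_\partial$. As $\mathrm{St}(r)$ is coherent, Proposition 1 provides a consistent family for $P\times\mathrm{St}(b)$ with mutual informations at most $r[\Delta]$. Its marginals on the two factors are consistent families for these factors. Those on the second factor have mutual information at least $b[\Delta]$. By (4), those on the first factor have mutual information at most $r[\Delta]-b[\Delta]=U_P(\Delta)$. Hence $P$ is coherent.

Conversely, let $P$ be coherent and $r-b=I_\partial$. Then both systems are coherent and have the same union informations. Proposition 1 applies in both directions. ∎

For $n=2$, write $I_B=I(S;X_B)$ and $U=U_P(\{\emptyset,\{1\},\{2\}\})$, and denote access structures by their minimal sets. Definition 6 gives
$$I_\partial(\{1\}\{2\})=I_1+I_2-U,\quad I_\partial(\{1\})=U-I_2,\quad I_\partial(\{2\})=U-I_1,\quad I_\partial(\{12\})=I_{12}-U.$$
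These are the shared, unique and complementary informations of [5]. They are nonnegative, since $\max(I_1,I_2)\le U\le\min(I_1+I_2,I_{12})$.

**Corollary 1.** *Let $n=2$.*

1. *Every system $P$ satisfies $P\Rightarrow\mathrm{St}(I_\partial)$ and $\mathrm{St}(I_\partial)\Rightarrow P$.*
2. *$P\to P'$ if and only if none of the four numbers $I_1,I_2,U,I_{12}$ is larger for $P'$ than for $P$.*
3. *The decomposition of [5] is the only one that agrees on equivalent systems and assigns to each combination of perfect secret sharing schemes its profile.*

*Proof.* All systems are coherent by Lemma 7. So the first two claims follow from Theorem 3 and Proposition 1. The third follows from the first, together with Lemmas 5 and 6. ∎

The atoms of Yeung's I-measure [25] are the unique numbers $\mu(K)$, for $\emptyset\ne K\subseteq[n]$, that satisfy $H(X_B)=\sum_{K\cap B\neq\emptyset}\mu(K)$ for all $B$.

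**Corollary 2.** *Let $n$ be arbitrary, and consider systems in which the shares are functions of the target. Then $P\Rightarrow P'$ if and only if $H(X_B)\ge H(X'_B)$ for all $B$. The reversible rates in Theorem 3 are $I_\partial(\mathcal A_K)=\mu(K)$ for $\mathcal A_K=\{A:A\cap K\ne\emptyset\}$, and all other terms vanish.*

*Proof.* By the proof of Lemma 7, these systems are coherent and $U_P(\Delta)=H(X_{\bigcup\Delta})$. Moreover, $\mathcal A_K$ meets $\Delta$ if and only if $K$ meets $\bigcup\Delta$. Now apply Proposition 1 and Definition 6. ∎

**Example 2.** The counterexample of [2] consists of independent uniform bits $X_1,X_2$, their sum $X_3=X_1\oplus X_2$, and the target $S=(X_1,X_2,X_3)$. Here $\mu(K)=1$ for the three pairs, $\mu(\{1,2,3\})=-1$, and the other atoms vanish. So this system, together with one bit known to everybody, is equivalent to three independent bits, each known to a different pair. The bit of higher order redundancy discussed in [2] appears as the common bit that has to be supplied.

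## 5. Incompatibility with a finite list of model systems

For systems that are not coherent, one may hope to restore reversibility by admitting further model systems. The following definition allows arbitrary model systems, negative rates and small losses.

**Definition 8.** Systems $E_1,\dots,E_m$ *generate* $P$ if, for every $\varepsilon>0$, there are integers $N\ge1$ and $b_j,r_j\ge0$, and a system $F$ whose target has entropy at most $\varepsilon N$, such that
$$P^N\times\prod_jE_j^{b_j}\times F\ \to\ \prod_jE_j^{r_j}\qquad\text{and}\qquad\prod_jE_j^{r_j}\times F\ \to\ P^N\times\prod_jE_j^{b_j}.$$

For $n=2$, the four standard schemes with one-bit secrets generate every system. This follows from Corollary 1 by rounding $NI_\partial$ down and taking for $F$ the product of the four schemes.

**Theorem 4.** *For $n\ge3$, no finite list of systems generates all systems with $n$ participants.*

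*Proof.* Let $\Delta$ consist of the empty set and the singletons. For $\lambda\in[0,1]$, put
$$\varphi_P(\lambda)=\min_{Q\in\mathcal C(P,\Delta)}\big(\lambda I_Q(S;X_1X_2)+I_Q(S;X_2X_3)+I_Q(S;X_3X_1)\big).$$
Suppose that $E_1,\dots,E_m$ generate $P$. Since $0\le\varphi_F\le3\varepsilon N$, Lemma 5 gives
$$\Big|\varphi_P-\sum_j\frac{r_j-b_j}{N}\,\varphi_{E_j}\Big|\le3\varepsilon\quad\text{on }[0,1].$$
A finite-dimensional space of bounded functions is closed under uniform limits. Therefore $\varphi_P$ lies in the span of the $\varphi_{E_j}$. It remains to find infinitely many systems with linearly independent functions $\varphi_P$.

Take indices modulo 3. For an integer $a\ge2$, let $(c_1,c_2,c_3)=(a,1,1)$ and $c=a+2$. The target of the system $P^{(a)}$ consists of six independent uniform strings $T_i^0,T_i^1$, each of $c_i$ bits. For $i=1,2,3$, participant $i$ holds
$$X_i=\big(\beta_i,\ T_i^{\beta_i},\ T_{i-1}^{1-\beta_i}\big),$$
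where the $\beta_i$ are independent uniform bits, independent of the target. Any further shares are constant.

Under every $Q\in\mathcal C(P^{(a)},\Delta)$ the shares still have this form, although the joint distribution of the $\beta_i$ and the target may change. Together, participants $i$ and $i+1$ hold one string from each of the three pairs. They also hold the second string of pair $i$ exactly when $\beta_i=\beta_{i+1}$. Their conditional entropy of the target is at most the expected number of bits that they do not hold. Hence
$$I_Q(S;X_iX_{i+1})\ge c+c_i\,Q(\beta_i=\beta_{i+1}),$$
with equality if $(\beta_1,\beta_2,\beta_3)$ is independent of the target.

Among three bits, two are equal, so the three probabilities sum to at least one. On the other hand, for any $i$, the choice $\beta_i=\beta_{i+1}=1-\beta_{i+2}$, with $\beta_i$ uniform and independent of the target, is feasible. It makes one probability equal to one and the others zero. Thus
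$$\varphi_{P^{(a)}}(\lambda)=(a+2)(\lambda+2)+\min(a\lambda,1).$$
This function fails to be differentiable in $(0,1)$ exactly at $1/a$. So the functions for $a=2,3,\dots$ are linearly independent. ∎

**Remark 2.** Theorem 4 remains true if only shared randomness or entanglement is allowed, since fewer protocols are then available.

**Remark 3.** For $n\ge3$, even perfect schemes with the same access structure can be inequivalent, as is familiar from share conversion [26]. Consider Shamir's scheme $X_i=S+iY$ for $i=1,2,3$, with $S,Y$ independent and uniform in $\mathbb F_5$. Let $\Delta$ be generated by $\{1,2\}$ and $\{2,3\}$. Since $(S,X_2)$ determines the other shares, $\mathcal C(P,\Delta)=\{P\}$. Coherence would then require $I_P(S;X_1X_3)\le U_P(\Delta|\{1,3\})=0$, which is false. By Theorem 2, every combination can be converted into the standard one with the same profile. This is why the standard combinations are used as the output.

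## 6. Discussion

Within the model of Section 2, the three questions from the introduction have definite answers. A system contains secret sharing schemes in the sense that they can be distilled from it, and the best way of doing so defines a decomposition for every number of participants. For $n=2$ nothing is lost in this process, and the four terms of [5] classify systems up to equivalence.

A negative term describes a scheme that the optimal conversion consumes. Rauh [2] compared negative terms to short selling, as a reason for caution. Theorem 2 makes the comparison literal: supplying one kind of secret makes it possible to obtain more of other kinds. No notion of misleading information is involved, and all the sums $I_\partial[\Delta]$ are nonnegative.

Whether the lattice needs more nodes depends on its purpose. It suffices for describing which combinations of standard schemes can be distilled. With signed terms, it also describes the XOR example reversibly. If, however, each node is to stand for a model system and every system is to be recoverable from its terms, then Theorem 4 excludes all finite extensions for $n\ge3$. The obstruction is that optimal couplings for different groups of participants need not fit together. The theorem does not address extensions that make no claim of reversibility.

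The converses hold for shared randomness and entanglement as well. The constructions use general non-signaling boxes, which should be seen as an idealization: they grant the parties every kind of coordination that does not itself carry information. No claim is made that the same rates can be achieved classically. The classical rate problem contains the capacity problem for the general broadcast channel with a prescribed input distribution.

## Appendix A. Sampling with consistent marginals

*Proof of Lemma 3.* By Dirichlet's theorem on simultaneous approximation, there are infinitely many integers $d$ such that each of the numbers $d\,V(x'|s')$, for $V\in\mathcal V$, is at distance less than $1/(2|\mathcal X'|)$ from an integer $m_V(x'|s')$. These integers are nonnegative, and they vanish where $V$ does.

Rounding preserves every equality between two sums of at most $|\mathcal X'|$ terms, because the rounded sums are integers that differ by less than one. Thus $\sum_{x'}m_V(x'|s')=d$, and the $B$-marginal of $m_V$ depends only on $V_B$. Choose functions $f_{V,s'}:[d]\to\mathcal X'$ that take each value $x'$ exactly $m_V(x'|s')$ times.

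Let $N=\lceil d^{3/2}\rceil$, let $\mathbf s'$ be typical, and let $\xi$ be uniform on $[d]^N$. Let $E$ be the event that, for every letter $s'$, the type of $\xi$ on the positions $\{t:\mathbf s'_t=s'\}$ is within $N^{-1/12}$ of the uniform distribution. Each letter occurs $\Omega(N)$ times. By the Cauchy–Schwarz inequality, each of these distances has expectation $O(\sqrt{d/N})=O(N^{-1/6})$. By Markov's inequality, $\Pr(E)\to1$. Define $\widetilde V(\cdot|\mathbf s')$ as the distribution of
$$\mathbf x'=\big(f_{V,\mathbf s'_t}(\xi_t)\big)_{t=1}^N$$
conditioned on $E$.

(1) Suppose that $V,V^*\in\mathcal V$ satisfy $V_B=V^*_B$. For each $s'$, the $B$-components of $f_{V,s'}$ and $f_{V^*,s'}$ differ by a permutation of $[d]$. Applying this permutation to $\xi$ at all positions with $\mathbf s'_t=s'$ preserves the uniform distribution on $E$. Hence $\widetilde V_B=\widetilde{V^*}_B$.

(2) Without the conditioning, $\mathbf x'$ is generated by the memoryless channel $m_V/d$. Each row of this channel has $\chi^2$-divergence $O(d^{-2})$ from the corresponding row of $V$. So the relative entropy with respect to $V^N(\cdot|\mathbf s')$ is $O(N/d^2)=o(1)$. The claim follows from Pinsker's inequality and $\Pr(E)\to1$.

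(3) On $E$, the joint type of $(\mathbf s',\mathbf x'_B)$ is within $o(1)$ of $V_B$. The distribution $\widetilde V_B(\cdot|\mathbf s')$ is invariant under the permutations of positions that fix $\mathbf s'$, so it is constant on each conditional type class. Every such class in its support has at least $2^{NH_V(X'_B|S')-o(N)}$ elements. Hence, on the support,
$$\widetilde V_B(\mathbf x'_B|\mathbf s')\le2^{-NH_V(X'_B|S')+o(N)}.$$
The type class of such a sequence $\mathbf x'_B$ has at most $2^{NH_V(X'_B)+o(N)}$ elements and $R_B$-mass at least $1/L$. Therefore
$$R_B(\mathbf x'_B)\ge2^{-NH_V(X'_B)-o(N)}.$$
Dividing the two bounds proves the claim. ∎

## References

1. Williams, P.L.; Beer, R.D. Nonnegative decomposition of multivariate information. arXiv:1004.2515, 2010.
2. Rauh, J. Secret sharing and shared information. arXiv:1706.06998, 2017.
3. Matthias, P.H.; Makkeh, A.; Wibral, M.; Gutknecht, A.J. Novel inconsistency results for partial information decomposition. arXiv:2512.16662, 2025.
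4. Lyu, A.; Clark, A.; Raviv, N. Structural impossibility of antichain-lattice partial information decomposition. arXiv:2604.03869, 2026.
5. Bertschinger, N.; Rauh, J.; Olbrich, E.; Jost, J.; Ay, N. Quantifying unique information. *Entropy* **2014**, *16*, 2161–2183.
6. Tian, C.; Shamai, S. Broadcast channel cooperative gain: An operational interpretation of partial information decomposition. arXiv:2502.10878, 2025.
7. Sato, H. An outer bound to the capacity region of broadcast channels. *IEEE Trans. Inf. Theory* **1978**, *24*, 374–377.
8. Yao, Y.; Jafar, S.A. The capacity region of the broadcast channel with non-signaling assistance. arXiv:2607.27434, 2026.
9. Bennett, C.H.; Shor, P.W.; Smolin, J.A.; Thapliyal, A.V. Entanglement-assisted capacity of a quantum channel and the reverse Shannon theorem. *IEEE Trans. Inf. Theory* **2002**, *48*, 2637–2655.
10. Cubitt, T.S.; Leung, D.; Matthews, W.; Winter, A. Zero-error channel capacity and simulation assisted by non-local correlations. *IEEE Trans. Inf. Theory* **2011**, *57*, 5509–5523.
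11. Oufkir, A.; Berta, M. Channel dichotomies. arXiv:2610.41858, 2026.
12. Cao, M.X.; Ramakrishnan, N.; Berta, M.; Tomamichel, M. Channel simulation: Finite blocklengths and broadcast channels. arXiv:2212.11666, 2022.
13. Griffith, V.; Koch, C. Quantifying synergistic mutual information. In *Guided Self-Organization: Inception*; Springer, 2014; pp. 159–190.
14. Globerson, A.; Stark, E.; Vaadia, E.; Tishby, N. The minimum information principle and its application to neural code analysis. *Proc. Natl. Acad. Sci. USA* **2009**, *106*, 3490–3495.
15. Chicharro, D.; Panzeri, S. Synergy and redundancy in dual decompositions of mutual information gain and information loss. *Entropy* **2017**, *19*, 71.
16. Horodecki, M.; Oppenheim, J.; Winter, A. Partial quantum information. *Nature* **2005**, *436*, 673–676.
17. Bennett, C.H.; Popescu, S.; Rohrlich, D.; Smolin, J.A.; Thapliyal, A.V. Exact and asymptotic measures of multipartite pure-state entanglement. *Phys. Rev. A* **2000**, *63*, 012307.
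18. No finite reversible entanglement-generating set for three-qubit pure states. arXiv:2612.22293, 2026.
19. Pure three-qubit entanglement already needs infinitely many currencies. arXiv:2612.23769, 2026.
20. Ito, M.; Saito, A.; Nishizeki, T. Secret sharing scheme realizing general access structure. *Proc. IEEE Globecom*, 1987; pp. 99–102.
21. Beimel, A. Secret-sharing schemes: A survey. In *Coding and Cryptology*; Springer, 2011; pp. 11–46.
22. Matthews, W. A linear program for the finite block length converse of Polyanskiy–Poor–Verdú via nonsignaling codes. *IEEE Trans. Inf. Theory* **2012**, *58*, 7036–7044.
23. Csiszár, I.; Körner, J. *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed.; Cambridge University Press, 2011.
24. Kolchinsky, A. A novel approach to the partial information decomposition. *Entropy* **2022**, *24*, 403.
25. Yeung, R.W. A new outlook on Shannon's information measures. *IEEE Trans. Inf. Theory* **1991**, *37*, 466–474.
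26. Cramer, R.; Damgård, I.; Ishai, Y. Share conversion, pseudorandom secret-sharing and applications to secure computation. In *Theory of Cryptography*; Springer, 2005; pp. 342–362.
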